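# Reducing nonparametric regression to the infinite dimensional location problem: an exact criterion for coordinate-free classes, and convex regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression on $[0,1]^d$ with standard Gaussian errors and random predictors whose known density is bounded away from $0$ and $\infty$. We ask for which classes of functions this problem can be mapped, with vanishing total variation error, to the Gaussian infinite dimensional location problem.

Call a class coordinate-free if it is uniformly bounded locally in $L_2$ and is stable, up to a constant factor, under rigid motions, bounded dilations and linear filtering. Isotropic smoothness balls, single-index classes and Barron's class are examples. For every such class we give a necessary and sufficient condition for asymptotic relative sufficiency, which is reduction at the cost of a vanishing fraction of the sample. Piecewise polynomials of degree $\lfloor d/2\rfloor$ on $m$ equal bins must approximate the class to within $o(m^{-1/2})$. When this holds, explicit maps work in both directions. When it fails, no randomized map works in either direction, even from a constant multiple of the sample. A logarithmic margin in the condition gives full Le Cam equivalence, and some margin is needed.

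A shape constraint can overcome this barrier. Regression over uniformly bounded, uniformly Lipschitz convex functions is asymptotically equivalent to the location problem if and only if $d\le3$. For $d=3$ the bin condition fails, and no map linear in the responses is accurate conditionally on the design. The equivalence uses bins whose shapes are estimated from the data.

*Key words:* Asymptotic equivalence; Relative sufficiency; Random design; Binning; Convex regression.

## 1 Introduction

Much of the theory of nonparametric regression is worked out in a Gaussian sequence model and then carried back to the data. Since Brown and Low (1996) this has been justified by asymptotic equivalence in the sense of Le Cam (1986), established for one smoothness class after another. See Brown, Cai, Low and Zhang (2002), Rohde (2004), Carter (2006) and Reiß (2008). Recently Kroll (2025) has treated spheres, and Jirak, Meister and Rohde (2026) additive models. Counterexamples at low smoothness are due to Efromovich and Samarov (1996) and Brown and Zhang (1998).

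Brown and Zhao, referred to below as BZ, ask in general when a random design regression can be reduced to a location problem, and by what algorithm. They work on $[0,1]$ with $m=o(n^{1-\epsilon})$ bins, and assume that the bin averages $\bar f$ satisfy

$$n\int (f-\bar f)^2\to0\quad\text{uniformly over the class.}\tag{1}$$

They also introduce asymptotic relative sufficiency, in which the location problem may have an index $n^*$ with $n^*/n\to1$.

Condition (1) looks like an artifact of binning. The classes now used in several dimensions are chosen because they are estimated much better by other methods. One might therefore expect a better map to succeed for them where bins fail.

Our first main result, Theorem 5.1, shows that this never happens for a coordinate-free class. Assume Gaussian errors and a known design density bounded above and below. For such a class, the $d$ dimensional form of (1) with $m=o(n)$ is necessary and sufficient for relative sufficiency, in either direction. The necessity applies to all randomized maps, and the class need not be convex. When the condition holds, the following map suffices.

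(i) Split the cube repeatedly, as long as all the new bins receive a balanced share of the design points.

(ii) Fit a polynomial in each bin, and add enough Gaussian noise to standardize its coefficients.

(iii) Fill the remaining coordinates with pure noise.

BZ regard relative sufficiency as a practical substitute for equivalence. It turns out to be the notion that has this simple characterization. Full equivalence holds with a logarithmic margin (Corollary 6.1) and can fail without one (Proposition 3.1). We do not determine the exact margin.

Our second main result, Theorem 6.2, concerns bounded Lipschitz convex functions. These are not closed under signed filters, and here the expectation above is correct. Equivalence holds exactly for $d\le3$. At $d=3$ it cannot be obtained by a linear map that is accurate given the design. It comes instead from Theorem 6.1, which applies to any class for which suitable features can be estimated.

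We comment on the closest earlier work. Condition (1) originates with Brown and Low, and steps (ii) and (iii) follow BZ. Reiß proves random design equivalence for periodic Sobolev balls of order above $d/2$. Our lower bound descends from Brown and Zhang, whose prior attaches independent signs to disjoint bumps. A general class contains no such family, so we work with the orbit of a single function and use only its covariance. That ridge functions are poorly approximated by linear spaces goes back to Barron (1993). Theorem 6.1 uses sample splitting as in Nussbaum (1996), and square roots of information matrices as in Reiß and in Meister (2011). We know of no earlier necessary and sufficient condition covering such a range of classes, and of no earlier equivalence theorem for convex regression in three dimensions.

## 2 Nonparametric formulations

### 2.1 Regression

Let $\mathscr X=[0,1]^d$. The experiment $\mathcal R_n$ consists of $n$ independent pairs $(X_i,Y_i)$ with

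$$Y_i=f(X_i)+\epsilon_i,$$

where $\epsilon_i$ is standard normal and independent of $X_i$. The $X_i$ have a known distribution $H$ with density $h$, and $1/b\le h\le b$. No smoothness of $h$ is assumed. The function $f$ belongs to a fixed class $\mathscr F$ that is bounded in $L_2(\mathscr X)$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(H)$, and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line. They never depend on $n$, on the level of binning or on the particular $f$.

### 2.2 The location problem

Let $\xi$ be the isonormal Gaussian process on $L_2(H)$. The experiment $\mathcal G_n$, for real $n>0$, consists of

$$Z_n(u)=\langle f,u\rangle+n^{-1/2}\xi(u),\qquad u\in L_2(H).$$

In an orthonormal basis of $L_2(H)$ this is a sequence of independent normal variables with variance $1/n$. Taking $u=\varphi_j/h$, for a Lebesgue orthonormal basis $\{\varphi_j\}$, gives the correlated location problem of BZ. Independent copies of $\mathcal G_k$ and $\mathcal G_{n-k}$ are together equivalent to $\mathcal G_n$.

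### 2.3 Bins

Cut $\mathscr X$ into $m_l=2^{ld}$ congruent cubes, the bins of level $l$. Let $r=\lfloor d/2\rfloor$. On each bin let $\bar f_l$ be the polynomial of degree at most $r$ closest to $f$ in Lebesgue $L_2$. Define

$$w_l=\sup_{f\in\mathscr F}\Big\{m_l\int_{\mathscr X}(f-\bar f_l)^2dx\Big\}^{1/2}.\tag{2}$$

For $d=1$, $w_l\to0$ says that (1) holds for some dyadic $m=o(n)$.

### 2.4 Coordinate-free classes

For $f$ on $\mathbb R^d$ let $\|f\|_*$ be the supremum of its $L_2$ norms over balls of radius $1/2$.

**Definition:** A class $\mathscr F$ of functions on $\mathbb R^d$ is *coordinate-free* if $\sup_{\mathscr F}\|f\|_*<\infty$ and there is $c_0>0$ such that

$$x\mapsto(k*f)(y+sOx)\quad\text{belongs to }\mathscr F\tag{3}$$

for all $f\in\mathscr F$, $y\in\mathbb R^d$, $s\in[1,2]$, orthogonal matrices $O$, and real Schwartz functions $k$ with $\int|k|\le c_0$.

Only the values on $\mathscr X$ enter the experiments. Additive and anisotropic classes are in general not coordinate-free.

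**Example 2.1:** The following classes are coordinate-free. Here $\beta$ ranges over unit vectors.

(a) Balls in the Hölder and $L_2$-Sobolev spaces of positive order on $\mathbb R^d$.

(b) The single-index class of all $g(\beta'x)$, with $g$ in a Hölder ball of order $\alpha$.

(c) Barron's class of real $f(x)=\int e^{i\omega'x}d\mu(\omega)$ with $\int(1+|\omega|)\,d|\mu|\le B$.

(d) The class $\mathscr N(B)$ of all $g(\beta'x)$ such that $\sup|g|$, the Lipschitz constant of $g$ and the total variation of its derivative sum to at most $B$. The convex hull of $\mathscr N(B)$ is also coordinate-free. On $\mathscr X$ it contains the shallow ReLU networks of suitably bounded total weight.

For (b) and (d), note that convolving $g(\beta'x)$ with $k$ convolves $g$ with a marginal of $k$.

## 3 Equivalence and Relative Sufficiency

### 3.1 Definitions

For experiments $\mathcal E=\{P_f\}$ and $\mathcal E^\circ=\{P^\circ_f\}$ let

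$$\delta(\mathcal E,\mathcal E^\circ)=\inf_K\sup_{f\in\mathscr F}\|KP_f-P^\circ_f\|_{TV},$$

where $K$ ranges over Markov kernels and $\|P-P^\circ\|_{TV}=\sup_A|P(A)-P^\circ(A)|$. Let $\Delta$ be the larger of the two deficiencies. Write $\mathcal E_n\rightsquigarrow\mathcal E_n^\circ$ if $\delta\to0$. The sequences are *asymptotically equivalent* if $\Delta\to0$.

Following BZ, $\mathcal E_n$ is *asymptotically relatively sufficient* for $\mathcal E_n^\circ$ if $\mathcal E_n\rightsquigarrow\mathcal E^\circ_{n^*}$ for some $n^*=n^*(n)$ with $n^*/n\to1$. When this holds in both directions we speak of *relative equivalence*.

Replacing $f$ by $g$ changes the law in $\mathcal G_n$, and the law in $\mathcal R_n$ given the design, by at most

$$\tfrac12\sqrt n\,\|f-g\|\qquad\text{and}\qquad\tfrac12\Big\{\sum_i(f-g)^2(X_i)\Big\}^{1/2}\tag{4}$$

respectively. The first bound therefore also holds for $\mathcal R_n$ unconditionally.

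A map from $\mathcal R_n$ to $\mathcal G_{n^*}$ is *direct* if, given the design, it is a linear function of the responses plus independent noise. Let $e(f)$ be the total variation distance between the law of its output given the design and the law of $Z_{n^*}$. The map is *conditionally accurate* if $\sup_{\mathscr F}E\,e(f)\to0$.

### 3.2 Counterexample

Relative equivalence is strictly weaker than equivalence, even for coordinate-free norm balls.

**Proposition 3.1** *Let $d=1$ and let $H$ be uniform. Let $\mathscr F$ consist of the $f$ with $\int_{\mathbb R}f^2\le1$ and*

$$\int_{\mathbb R}(f(x+t)-f(x))^2dx\le\frac{t}{\sqrt{\log(e/t)}},\qquad0<t\le1.\tag{5}$$

*Then $\mathscr F$ is coordinate-free and the two problems are relatively equivalent, but $\liminf\delta(\mathcal G_n,\mathcal R_n)>0$.*

The proof is in Section 7.3.

## 4 Construction and Basic Results for Direct Maps

### 4.1 Bins determined by the design

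Fix $0<\eta\le1/2$. For a bin $Q$ of level $l$, let $\Phi_Q$ be the vector formed by an $L_2(H)$ orthonormal basis of the polynomials of degree at most $r$ on $Q$, extended by zero. On $Q$ we have $1/H(Q)\le|\Phi_Q|^2\le Cm_l$. Put

$$\Gamma_Q=\frac1n\sum_i\Phi_Q(X_i)\Phi_Q(X_i)'.$$

Call $Q$ *balanced* if the eigenvalues of $\Gamma_Q$ lie in $[1-\eta,1+\eta]$. Starting from $\mathscr X$, split a bin whenever all of its $2^d$ children are balanced. A balanced bin contains a design point, so $H(Q)\ge c/n$ and the process stops. Let $\mathscr P$ be the resulting partition.

If $\mathscr X$ is not balanced, output pure noise. Otherwise every $Q\in\mathscr P$ is balanced. Put $n^*=(1-\eta)n$ and

$$\hat\theta_Q=\Gamma_Q^{-1}\frac1n\sum_i\Phi_Q(X_i)Y_i,\qquad\tilde\theta_Q=\hat\theta_Q+N\Big(0,\frac I{n^*}-\frac{\Gamma_Q^{-1}}n\Big),$$

with independent noise. Let $\Pi$ be the orthogonal projection onto the span of the $\Phi_Q$, $Q\in\mathscr P$. With a new isonormal process $\xi$, the output is

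$$\widetilde Z(u)=\sum_{Q\in\mathscr P}\tilde\theta_Q'\langle\Phi_Q,u\rangle+(n^*)^{-1/2}\xi(u-\Pi u).\tag{6}$$

For the converse map, start from $Z_\nu$ with $\nu=(1+\eta)n$ and draw a design. Add $N(0,\Gamma_Q^{-1}/n-I/\nu)$ noise to $Z_\nu(\Phi_Q)$, and use the result as the fitted coefficient vector on $Q$. Then add to the fitted values the least squares residuals of new standard normal variables.

### 4.2 Relative equivalence

**Theorem 4.1** *Let $\mathscr F$ be any class with $w_l\to0$. Then regression and the location problem are relatively equivalent. For $\eta=\eta_n\to0$ sufficiently slowly, (6) is a conditionally accurate direct map.*

**Proof:** On each $Q\in\mathscr P$ of level $l$ let $\tilde f=\bar f_l$. Given a design for which $\mathscr X$ is balanced, both maps are exact when the regression function is $\tilde f$. By (4) it suffices to bound the probability that $\mathscr X$ is not balanced, and the expectation of

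$$D_n=n\|f-\tilde f\|^2+\sum_i(f-\tilde f)^2(X_i).$$

For $Q$ of level $l$, each entry of $\Gamma_Q-I$ is a sum of independent centered terms bounded by $Cm_l/n$, with total variance at most $Cm_l/n$. Fixing $X_1$ changes the entry by at most $Cm_l/n$. Bernstein's inequality gives

$$\sup_xP(Q\text{ is not balanced}\mid X_1=x)\le Ce^{-c\eta^2n/m_l}.$$

(When $\eta n/m_l$ is bounded, this holds by the choice of $C$.) In particular $\mathscr X$ is balanced with probability tending to one.

A member of $\mathscr P$ has a child that is not balanced. Conditioning on $X_i$ in the $i$th term of $D_n$, we get

$$ED_n\le C\sum_lw_l^2\,\frac n{m_l}\,e^{-c\eta^2n/m_l}.$$

The coefficients of the $w_l^2$ sum to at most $C\eta^{-2}$, and each tends to zero as $n\to\infty$. Hence $ED_n\to0$ uniformly in $f$, for each fixed $\eta$. A diagonal argument supplies $\eta_n$ in each direction. □

**Remark 4.1:** A fixed partition needs many points in every bin, which would cost a logarithm in the condition. The stopping rule avoids this loss.

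## 5 The converse; a necessary and sufficient condition

**Theorem 5.1** *Let $\mathscr F$ be coordinate-free, and let $H$ be as in Section 2.1. The following are equivalent.*

*(a) $w_l\to0$.*

*(b) Regression is asymptotically relatively sufficient for the location problem.*

*(c) The location problem is asymptotically relatively sufficient for regression.*

*(d) $\mathcal R_n\rightsquigarrow\mathcal G_{n^*}$ for some $n^*$ with $\liminf n^*/n>0$.*

*(e) $\mathcal G_n\rightsquigarrow\mathcal R_{n^*}$ for some $n^*$ with $\liminf n^*/n>0$.*

*In particular, (a) is necessary for asymptotic equivalence.*

Theorem 4.1 shows that (a) implies (b) and (c), and these imply (d) and (e) respectively. The remaining implications are proved in Section 7.1.

**Remark 5.1:** In the language of Pitman efficiency, each problem has efficiency either one or zero relative to the other. The alternative is the same in both directions and for all designs allowed here.

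**Example 2.1 (cont.):** One function at each level is enough to refute (a). The function $c2^{-l\alpha}\cos(2\pi2^lx_1)$ has the same nonpolynomial shape on every bin, so it gives $w_l\ge c2^{l(d/2-\alpha)}$. On a Hölder ball of order $\alpha$, Taylor's theorem gives $w_l\le C2^{l(d/2-\min(\alpha,r+1))}$.

Hence the single-index class satisfies (a) if and only if $\alpha>d/2$, although it has only a one dimensional nonparametric component. Barron's class consists of Lipschitz functions and contains these cosines with $\alpha=1$. It satisfies (a) if and only if $d=1$.

The class $\mathscr N(B)$ contains $c\min(|x_1-2^{-l-1}|,1)$. This has approximation error of order $2^{-l}$ on a slab of width $2^{-l}$, so

$$w_l\ge c\,2^{l(d-3)/2}.\tag{7}$$

Its members are differences of Lipschitz convex functions. For $d\le2$ this gives $w_l\le C2^{-l/2}$, using Lemma 7.3 when $d=2$. Thus $\mathscr N(B)$ and its convex hull satisfy (a) if and only if $d\le2$.

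In all the positive cases $w_l$ decays geometrically, so Corollary 6.1 gives full equivalence.

## 6 Full equivalence

### 6.1 Estimated features

Let $f_0$ be a function, and let $\Psi$ be a finite dimensional vector of functions with $\sup_x|\Psi(x)|\le a$. The associated *feature ball of radius $a$* is

$$\{f:\ \|f-f_0-v'\Psi\|\le a/\sqrt n\ \text{ for some }|v|\le1\}.$$

Radii add. Suppose $g=\sum v_l'\Psi_l$ with $|v_l|\le1$ and $|\Psi_l|\le a_l$, and put $a=\sum a_l$. Then $g=v'\Psi$ with $|v|\le1$ and $|\Psi|\le a$, on stacking the vectors $v_l\sqrt{a_l/a}$ and $\Psi_l\sqrt{a/a_l}$.

**Theorem 6.1** *Let $\mathscr F$ be any class, $n\ge2$ and $k=\lfloor n/2\rfloor$. Suppose a countable family of feature balls of radius $a$ is given. Suppose that from each of $\mathcal R_k$ and $\mathcal G_k$ one can select a ball that contains $f$ with probability at least $1-\varepsilon$, for every $f\in\mathscr F$. Then*

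$$\Delta(\mathcal R_n,\mathcal G_n)\le2a(2+\log n)+2\varepsilon.$$

**Proof:** First consider a single ball and a sample size $\nu\le n$. The known $f_0$ can be subtracted. By (4), replacing $f$ by $v'\Psi$ costs at most $a/2$ in each experiment.

Put $\hat\Sigma=\sum_{i\le\nu}\Psi(X_i)\Psi(X_i)'$ and $\Sigma=E\hat\Sigma$. Given the design, the regression is equivalent to observing $N(\hat\Sigma^{1/2}v,I)$. The location problem is equivalent to observing $N(\Sigma^{1/2}v,I)$. So the remaining cost, in either direction, is at most $\frac12E|(\hat\Sigma^{1/2}-\Sigma^{1/2})v|$. Now

$$\begin{aligned}\hat\Sigma^{1/2}-\Sigma^{1/2}&=\frac1\pi\int_0^\infty\sqrt t\,\{(\Sigma+t)^{-1}-(\hat\Sigma+t)^{-1}\}\,dt\\&=\frac1\pi\int_0^\infty\sqrt t\,(\hat\Sigma+t)^{-1}(\hat\Sigma-\Sigma)(\Sigma+t)^{-1}dt.\end{aligned}$$

For $z=(\Sigma+t)^{-1}v$, independence gives

$$E|(\hat\Sigma-\Sigma)z|^2\le a^2z'\Sigma z\le a^2\min\{1/(4t),\ na^2/t^2\}.$$

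The integrand applied to $v$ therefore has expected norm at most $\min\{t^{-1/2},\,a/(2t),\,a^2\sqrt n\,t^{-3/2}\}$. Splitting at $a^2$ and $na^2$ bounds the integral by $a(4+\frac12\log n)$. On one ball, then, $\Delta(\mathcal R_\nu,\mathcal G_\nu)\le a(2+\log n)$.

Now write $\mathcal R_n=\mathcal R_k\otimes\mathcal R_{n-k}$. Select a ball from the first factor and use it to exchange the second factor with $\mathcal G_{n-k}$. Then select a ball from $\mathcal G_{n-k}$ and use it to exchange $\mathcal R_k$ with $\mathcal G_k$. Each exchange retains the selecting factor, so it works in both directions with error at most $a(2+\log n)+\varepsilon$. □

**Corollary 6.1** *For any class, $w_l=o(l^{-2})$ implies asymptotic equivalence.*

**Proof:** Choose levels $l_0,l_1$ with $m_{l_0}\asymp n^{1/4}$ and $m_{l_1}\asymp n$. A piecewise polynomial of level $l$ and norm at most $s$ can be written $v'\Psi$ with $|v|\le1$ and $|\Psi|\le C\sqrt{m_l}\,s$, by taking $\Psi$ proportional to a binwise orthonormal basis.

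In either experiment, the empirical coefficients (weighted by $1/h$ and rounded to rationals) give a piecewise polynomial $f_0$ with $E\|f_0-\bar f_{l_0}\|^2\le Cm_{l_0}/n$. So $\|f_0-\bar f_{l_0}\|\le n^{-1/4}$ with probability tending to one uniformly. Expand $\bar f_{l_1}-\bar f_{l_0}$ by levels. This places $f$ in a feature ball about $f_0$ of radius

$$C\Big(n^{-1/8}+\sum_{l\ge l_0}w_l\Big)=o(1/\log n).\qquad\square$$

### 6.2 Convex regression

Let $\mathscr C_d(B)$ be the class of convex functions on $\mathscr X$ that are bounded by $B$ and have Lipschitz constant at most $B$.

**Theorem 6.2** *Let $\mathscr F=\mathscr C_d(B)$ with $B>0$, and let $H$ be as in Section 2.1.*

*(a) If $d\le3$, then $\Delta(\mathcal R_n,\mathcal G_n)\le Cn^{-(4-d)/(4d+12)}\log^3n$ for $n\ge2$.*

*(b) If $d\ge4$, statements (d) and (e) of Theorem 5.1 both fail.*

*(c) If $d=3$, then $w_l\not\to0$, and there is no conditionally accurate direct map from $\mathcal R_n$ to $\mathcal G_{n^*}$ with $\liminf n^*/n>0$.*

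**Remark 6.1:** The obstruction in (c) comes from creases. A linear map must treat a difference of convex functions as well as it treats the functions themselves, and nearby parallel creases can cancel in a difference. Within the convex class they cannot cancel, so they can be located and the bins flattened along them. Parts (a) and (c) also show that Theorem 5.1 does not extend to all convex sets of functions.

## 7 Proofs

### 7.1 Necessity

**Lemma 7.1** *Let $A\ge1$. There are $\kappa,c_1,\lambda_0>0$, depending only on $A,b,d$, with the following property. Let $\lambda\ge\lambda_0$ and $m=\lambda^d$. Let $g$ be a random $C^1$ function on $\mathscr X$, distributed like $-g$, with*

$$\|g\|\le A,\qquad\sup|g|\le A\sqrt m,\qquad\big\||\nabla g|\big\|\le A\lambda,\tag{8}$$

$$E\|g\|^2\ge1/A,\qquad E\langle u,g\rangle^2\le A\|u\|^2/m\quad\text{for all }u.\tag{9}$$

*Suppose $tg\in\mathscr F$ for $0<t\le1/(A\sqrt m)$. Then for $n=\lceil\kappa m\rceil$ and all $\nu\in[n/A,An]$, both $\delta(\mathcal R_n,\mathcal G_\nu)$ and $\delta(\mathcal G_\nu,\mathcal R_n)$ are at least $c_1$.*

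**Proof:** Constants $c,C$ here depend only on $A,b,d$. We will choose an integer $L$ and then numbers $\kappa\le1$, $D$, $\epsilon$, $\lambda_0$, in that order. The prior is the law of $f=\epsilon g/\sqrt n$. It is carried by $\mathscr F$ if $\epsilon\le\sqrt\kappa/A$.

*Coordinates.* Cut $\mathscr X$ into $M=(L\lceil L_0\lambda\rceil)^d$ equal cubes $Q_k$. Put $e_k=1_{Q_k}/\sqrt{H(Q_k)}$, $\theta_k=\langle g,e_k\rangle$, $\bar g=\sum\theta_ke_k$ and $K=E\theta\theta'$. By Poincaré's inequality we can fix $L_0=L_0(A,b,d)$ so that $\|g-\bar g\|^2\le1/(2AL^2)$.

For $L=1$ this gives $\operatorname{tr}K\ge1/(2A)$, and hence $\operatorname{tr}K^2\ge c/m$. That matrix is a compression of the one for any larger $L$. So for every $L$,

$$\|K\|_{op}\le A/m,\qquad c\le m\operatorname{tr}K^2\le C,\qquad M\le CL^dm.\tag{10}$$

*Scores.* Let $T(u)=n^{-1/2}\sum_iY_iu(X_i)$ in $\mathcal R_n$, and $T(u)=\nu Z_\nu(u)/\sqrt n$ in $\mathcal G_\nu$. From now on $E$ refers to data generated under the zero function, independently of $g$. The vector $T=(T(e_k))$ has covariance $I$ in the first problem and $(\nu/n)I$ in the second.

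Write the likelihood ratio of $f$ to $0$ as $1+\epsilon T(g)+\Omega$. Given $g$, the second moment of $\Omega$ in the two problems is

$$\Big(\int e^{f^2}dH\Big)^n-1-n\|f\|^2\qquad\text{and}\qquad e^{\nu\|f\|^2}-1-\nu\|f\|^2.$$

Since $\sup f^2\le A^2\epsilon^2/\kappa$, we have $E\Omega^2\le C\epsilon^4/\kappa$ for small $\epsilon$. Also $ET(g)^4\le C/\kappa$ by (8).

Put $U=\sqrt m\,KT$. By (10), $c\le E|U|^2\le C$. In the regression problem $U$ is a sum of independent centered vectors whose squared norms are at most $CL^dY_i^2/n$. So $E|U|^4\le C$ in both problems once $n\ge L^{2d}$. Hölder's inequality then gives $E|U|\ge c_2$, with $c_2$ independent of $L$ and $\kappa$. Put $\gamma=c_2/8$.

*A bounded gain.* An action is a vector $u\in\mathbb R^M$ with $|u|\le1$. Its gain is $V=\sqrt m\,u'\theta$ truncated to $[-D,D]$, which we denote by $V_D$. For any rule $u$ we have $EV^2\le A$, and $EV_D=0$ by symmetry. The Bayes expected gain of the rule is thus $\epsilon EV_DT(g)+EV_D\Omega$. We have

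$$EVT(\bar g)=Eu'U,\qquad|EVT(g-\bar g)|\le C/L,$$

$$E|(V-V_D)T(g)|\le(EV^2)^{1/2}(ET(g)^4)^{1/4}P(|V|>D)^{1/4}\le C(\kappa D)^{-1/2}.$$

Therefore, for every rule in either problem,

$$\Big|\frac{\text{expected gain}}\epsilon-Eu'U\Big|\le\frac CL+\frac C{\sqrt\kappa}\big(D^{-1/2}+\epsilon\big).\tag{11}$$

*Two action spaces.* With $|\cdot|_4$ the $\ell_4$ norm, define

$$N(v)=(mM)^{1/2}n^{1/4}|Kv|_4.$$

In the regression problem $T$ has at most $n$ nonzero coordinates. By Hölder's inequality,

$$|v'U|\le N(v)\,|T|/\sqrt M\ \text{ for all }v,\qquad E|T|\le\sqrt M.\tag{12}$$

In the location problem $KU$ is Gaussian with coordinate variances at most $Cm^{-3}$. Hence

$$EN(U)^4\le CnM^3/m^4\le C\kappa L^{3d}.$$

Choose $L$ so that the term $C/L$ in (11) is at most $\gamma/2$. Choose $\kappa$ so that $EN(U)\le\gamma^2$ in the location problem. Then choose $D$ and $\epsilon$ so that the right side of (11) is at most $\gamma$, and finally take $\lambda_0$ large. Let

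$$\mathcal U_1=\{|u|\le1:\ N(u)\le\gamma\},\qquad\mathcal U_2=\{|u|\le1:\ |u'v|\le N(v)/\gamma\text{ for all }v\}.$$

Call the *natural rule* the one that plays $U/|U|$ when this is an allowed action, and $0$ otherwise.

With actions in $\mathcal U_1$, every regression rule has $Eu'U\le\gamma$ by (12). In the location problem the natural rule plays $0$ only when $|U|\le N(U)/\gamma$. It therefore has $Eu'U\ge c_2-\gamma$.

With actions in $\mathcal U_2$, every location rule has $Eu'U\le EN(U)/\gamma\le\gamma$. In the regression problem, (12) shows that the natural rule plays $0$ only when $|U|\le\gamma|T|/\sqrt M$. It therefore has $Eu'U\ge c_2-\gamma$.

By (11), each experiment beats the other in some decision problem by at least $\epsilon(c_2-4\gamma)=\epsilon c_2/2$. The gains lie in $[-D,D]$, so both deficiencies are at least $\epsilon c_2/(4D)$. □

**Proof of Theorem 5.1:** Assume (d) or (e). For all large integers $A$ we then have

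$$\mathcal R_n\rightsquigarrow\mathcal G_{n/A}\qquad\text{or}\qquad\mathcal G_{An}\rightsquigarrow\mathcal R_n.\tag{13}$$

Let $\{\psi_j\}_{j\ge0}$ be a real Littlewood–Paley family of Schwartz functions. Thus $\sum\hat\psi_j=1$, $\hat\psi_0$ is supported in $|\omega|\le2$, and for $j\ge1$ we have $\psi_j=2^{jd}\psi(2^j\cdot)$ with $\hat\psi$ supported in $1/2\le|\omega|\le2$.

Suppose $\|F\|_*<\infty$ and $F$ has spectrum in $|\omega|\le2\lambda$, where $\lambda\ge1$. Then $F$ is reproduced by convolution with a Schwartz function dilated by $\lambda$. This gives the Bernstein inequalities

$$\|\partial^\alpha F\|_*\le C\lambda^{|\alpha|}\|F\|_*,\qquad\sup|F|\le C\lambda^{d/2}\|F\|_*.\tag{14}$$

Put $a_j=2^{jd/2}\sup_{\mathscr F}\|\psi_j*f\|_*$. Expand $f=\sum\psi_j*f$ in $L_2(\mathscr X)$, and apply (14) and Poincaré's inequality on the bins. This yields

$$w_l\le C\sum_j2^{(l-j)d/2}\min\{1,2^{(j-l)(r+1)}\}\,a_j.$$

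Since $r+1>d/2$, it suffices to prove $a_j\to0$.

Suppose instead that $a_j>a>0$ for infinitely many $j$. Fix such a $j$ and put $\lambda=2^j$. Choose $f\in\mathscr F$ with $s_j=\|\psi_j*f\|_*>a\lambda^{-d/2}$. Let $g_0$ be a translate of $(\psi_j*f)/s_j$ whose $L_2$ norm on $\{|x|\le1/2\}$ is at least $1/2$. Define

$$g(x)=\pm g_0(SO(x-\tau)).$$

Here the sign, $S\in[1,2]$, the orthogonal matrix $O$ and $\tau\in\mathscr X$ are independent and uniformly distributed.

By (3), $tg\in\mathscr F$ for $0<t\le ca\lambda^{-d/2}$. Condition (8) follows from (14). For $x$ uniform on $\mathscr X$, the point $SO(x-\tau)$ has density at least $4^{-d}$ on the ball of radius $1/2$. This gives the first part of (9).

For the second part, let $\chi$ be smooth, compactly supported and equal to one on $|x|\le2\sqrt d$. Put $F=\chi g_0$, so that $\int F^2\le C$. We claim that

$$|\hat F(\omega)|\le C\lambda^{-d}\qquad\text{for }|\omega|\le\lambda/8.\tag{15}$$

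Let $\tilde\psi$ be an even Schwartz function whose transform equals one on $1/2\le|\zeta|\le2$ and vanishes outside $1/4\le|\zeta|\le4$. Let $\tilde\psi_\lambda=\lambda^d\tilde\psi(\lambda\cdot)$. Then $\hat F(\omega)=\int g_0q$, where $q=\tilde\psi_\lambda*(\chi e^{-i\omega'\cdot})$. The transform of $q$ involves $\hat\chi$ only at distance at least $\lambda/8$ from the origin. Hence that transform, and each of its derivatives, has $L_1$ norm $O(\lambda^{-d})$. It follows that $|q(x)|\le C\lambda^{-d}(1+|x|)^{-d-1}$, which proves (15).

We may replace $g_0$ by $F$ in the definition of $g$. Enlarge the integral over $\tau$ to $\mathbb R^d$ and use Plancherel's theorem. For $u$ supported on $\mathscr X$ this gives

$$E\langle u,g\rangle^2\le C\int|\widehat{uh}(\omega)|^2\,E|\hat F(O\omega/S)|^2\,d\omega.$$

For $|\omega|\le\lambda/8$ the inner expectation is at most $C\lambda^{-d}$ by (15). For larger $|\omega|$ the vector $O\omega/S$ has density at most $C|\omega|^{-d}$, and $\int F^2\le C$ gives the same bound. This proves (9).

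Lemma 7.1 now applies with one value of $A$ and infinitely many $\lambda$, contradicting (13). □

### 7.2 Convex functions

The first lemma supplies the bins. The count $\rho^{-d/2}$ is familiar from Bronshtein (1976), and related covers of convex bodies appear in Arya, da Fonseca and Mount (2017). We give a proof based on the self-concordance of log-Laplace transforms, a property exploited by Bubeck and Eldan (2019).

**Lemma 7.2** *Let $\phi$ be convex on $\mathbb R^d$ with Lipschitz constant $B$, and let $0<\rho\le1/2$. Then $\mathscr X$ is covered by at most $C\rho^{-d/2}$ parallelepipeds $E_i$ with the following property. On the concentric double $2E_i$, $\phi$ is within $C\rho\log(1/\rho)$ of an affine function. The constants depend only on $B$ and $d$.*

**Proof:** Let $\mathcal K=[-1,2]^d$ and $\phi^*(p)=\max_{y\in\mathcal K}\{p'y-\phi(y)\}$. Define

$$F_0(x)=\log\int_{|p|\le B+1}e^{(p'x-\phi^*(p))/\rho}dp,\qquad F(x)=F_0(x)+\frac{|x|^2}{2\rho}.$$

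For $x\in\mathcal K$, the function $p'x-\phi^*(p)$ is $C$-Lipschitz in $p$ and at most $\phi(x)$. Equality holds at a subgradient of $\phi$ at $x$. Hence

$$|\rho F_0-\phi|\le C\rho\log(1/\rho)\quad\text{on }\mathcal K.\tag{16}$$

The second and third derivatives of $F_0$ in direction $z$ are the second and third central moments of $z'p/\rho$ under a log-concave law. For such a law the third absolute central moment is at most a universal constant times the cubed standard deviation. So $|D^3F[z,z,z]|\le C(D^2F[z,z])^{3/2}$.

Let $\mathcal B_x(s)=\{x+z:\ z'\nabla^2F(x)z\le s^2\}$. By Theorem 2.1.1 of Nesterov and Nemirovskii (1994), the last inequality yields a universal $s_0\in(0,1]$ such that

$$\tfrac12\nabla^2F(x)\preceq\nabla^2F(y)\preceq2\nabla^2F(x)\qquad\text{for }y\in\mathcal B_x(s_0).\tag{17}$$

For $x\in\mathscr X$ these ellipsoids lie in $\mathcal K$, because $\nabla^2F\succeq I/\rho$.

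Put $s=s_0/(6\sqrt d)$ and consider disjoint ellipsoids $\mathcal B_{x_i}(s)$ with $x_i\in\mathscr X$. By (17), $(\det\nabla^2F)^{1/2}$ has integral at least $c$ over each. The map $\nabla F$ is injective and bounded by $C/\rho$ on $\mathcal K$. So the number of ellipsoids is at most

$$C\int_{\mathcal K}(\det\nabla^2F)^{1/2}\le C\Big(\int_{\mathcal K}\det\nabla^2F\Big)^{1/2}\le C\rho^{-d/2}.$$

Take a maximal such family. For $x\in\mathscr X$, the ellipsoid $\mathcal B_x(s)$ meets some $\mathcal B_{x_i}(s)$, and then $x\in\mathcal B_{x_i}(3s)$ by (17). Hence the sets

$$E_i=x_i+\nabla^2F(x_i)^{-1/2}[-3s,3s]^d$$

cover $\mathscr X$, and $2E_i\subset\mathcal B_{x_i}(s_0)$. On that ellipsoid $F_0$ is within $1$ of its tangent plane at $x_i$, again by (17). Now apply (16). □

**Lemma 7.3** *Let $u$ be convex on $[-1,1]^d$ with Lipschitz constant $B$. For each dyadic subcube $Q$ of side $2^{1-l}$, let $\ell_Q$ be an affine function supporting $u$ at the center $z_Q$, and put $e_Q=\sup_Q(u-\ell_Q)$. Then $e_Q\le C2^{-l}$ and $\sum_Qe_Q^2\le C2^{l(d-3)}$.*

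**Proof:** The first bound follows from the Lipschitz condition. The supremum defining $e_Q$ is attained at a vertex, so

$$e_Q\le\sum_v\{u(z_Q+v)+u(z_Q-v)-2u(z_Q)\},\qquad v\in\{\pm2^{-l}\}^d.$$

For fixed $v$, the centers lie on at most $d\,2^{l(d-1)}$ lines parallel to $v$. Along each line the second differences with step $v$ are nonnegative and telescope to at most $2B|v|$. Thus $\sum e_Q\le C2^{l(d-2)}$. Multiply by the first bound. □

**Proof of Theorem 6.2:** (a) We may take $n$ large. Extend each $f\in\mathscr F$ to $\mathbb R^d$ by $\inf_{y\in\mathscr X}\{f(y)+B|x-y|\}$. The extension is convex and $B$-Lipschitz, and it does not increase sup norm distances.

Put $J=\lceil n^{1/(d+3)}\rceil$ and average the data over each of $J^d$ equal cubes, using $Z_k(1_Q)/H(Q)$ in $\mathcal G_k$. The bias is at most $C/J$. Except with probability $O(1/n)$, every cube receives at least $cn/J^d$ design points and all the Gaussian errors are at most $1/J$.

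Choose the member $\phi$ of a finite $1/J$-net of $\mathscr F$ that is closest to this estimate in sup norm. In either experiment,

$$\sup|f-\phi|\le\rho:=C/J$$

except with probability $O(1/n)$. We construct a feature ball containing every such $f$.

Apply Lemma 7.2 to $\phi$. It gives $N\le C\rho^{-d/2}$ parallelepipeds and affine functions $\ell_i$ such that

$$|f-\ell_i|\le\rho_1:=C\rho\log(1/\rho)\quad\text{on }2E_i.$$

Assign each $x\in\mathscr X$ to the first $E_i$ containing it, and set $f_0(x)=\ell_i(x)$.

Use affine coordinates $z$ in which $E_i=[-1,1]^d$. The function $u=(f-\ell_i)/\rho_1$ is convex and bounded by $1$ on $[-2,2]^d$, so it is $2$-Lipschitz on $[-1,1]^d$. Let $u_l$ equal $\ell_Q$ on each subcube $Q$ of level $l$, as in Lemma 7.3, and let $u_{-1}=0$.

On $Q$, the difference $u_l-u_{l-1}$ is a linear combination of $1$ and the coordinates of $2^l(z-z_Q)$. For $l\ge1$ its coefficients are bounded by $C(e_Q+e_{Q^+})$, where $Q^+$ is the parent of $Q$. Since $d\le3$, Lemma 7.3 bounds their sum of squares over all $Q$ by $C$. The same bound is immediate for $l=0$.

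At each level, collect these features over all $i$ and $Q$, setting them to zero at points not assigned to $(i,Q)$. At any $x$ at most $d+1$ features are nonzero, and each is bounded by $1$. The features depend only on $\phi$. So level $l$ contributes a radius of at most $C\rho_1\sqrt N$.

Stop at the first level with $2^{-l}\le n^{-1/2}$. The remainder is then at most $C\rho_1/\sqrt n$. Adding radii, $f$ lies in a feature ball of radius

$$a=C\rho_1\sqrt N\log n\le C\rho^{1-d/4}\log^2n.$$

Theorem 6.1 completes the proof of (a).

(b) The class contains $B|x|^2/(4d)+g$ for every $g$ in a small enough Hölder ball of order $2$ on $\mathbb R^d$. Subtracting a known function changes neither experiment. That ball is coordinate-free and has $w_l\ge c2^{l(d/2-2)}$. Apply Theorem 5.1.

(c) Put $B_1=B/(1+\sqrt d)$. Split the measure $g''$ into its positive and negative parts. This shows that on $\mathscr X$ every member of $\mathscr N(B_1)$ is a difference $f_1-f_2$ of members of $\mathscr C_3(B)$. By (7), $w_l\not\to0$ for both classes.

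Consider a direct map and fix the design. Its output law at $f$ is its output law at $0$ translated by a linear function of $f$. The same is true of the target law. Let $\Lambda f$ be the difference of the two translations, and let $q(v)$ be the total variation distance between the centered target law and its translate by $v$.

Then $q$ is even and subadditive, and $|e(f)-q(\Lambda f)|\le e(0)$. Hence

$$e(f_1-f_2)\le e(f_1)+e(f_2)+3e(0).$$

A direct map that is conditionally accurate on $\mathscr C_3(B)$ is therefore conditionally accurate on $\mathscr N(B_1)$. This contradicts Theorem 5.1. □

### 7.3 The counterexample

**Proof of Proposition 3.1:** The right side of (5) is increasing in $t$, and a shift by $st$ is two shifts by $st/2\le t$. So (3) holds with $c_0=1/2$. Averaging (5) over $0<t\le2^{-l}$ gives $w_l^2\le Cl^{-1/2}$. Theorem 4.1 gives relative equivalence.

Fix a Lipschitz function $\psi$ supported on $[0,1]$ with $\int\psi^2=1$. For each dyadic $m\in[n^{2/3},n^{5/6}]$ take

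$$k_m=\Big\lfloor\frac{c_3n}{m\sqrt{\log n}}\Big\rfloor$$

intervals of length $1/m$. Their total length is $O(n^{-1/3})$, so they can all be disjoint. On the $i$th interval, with left endpoint $x_i$, put $\eta_i=\sqrt{m/n}$ and $\psi_i(x)=\eta_i\psi(m(x-x_i))$. Note that $n\|\psi_i\|^2=1$.

Let $f=\sum\sigma_i\psi_i$, with the $\sigma_i$ independent and uniform on $\{-1,0,1\}$. Summing over $m$, the square root of the left side of (5) is at most

$$C\sum_m\min(tm,1)\sqrt{k_m/n}\le C\sqrt{c_3}\,(\log n)^{-1/4}\min(\sqrt t,\,t\sqrt n).$$

Treating $t\ge n^{-2}$ and $t<n^{-2}$ separately, we see that $f\in\mathscr F$ for small fixed $c_3$ and large $n$. Put $v_n=\sum\eta_i^2$, which is of order $\sqrt{\log n}$.

In both problems the likelihood is $\prod\exp(\sigma_iT_i-\sigma_i^2I_i/2)$. Given the $I_i$ and $\sigma_i$, the $T_i$ are independent $N(\sigma_iI_i,I_i)$. In the location problem $I_i=1$. In the regression problem $I_i=\sum_j\psi_i(X_j)^2$.

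For each $i$ the statistician either abstains and gains $0$, or names $t\in[-1,1]$. In the latter case the gain is $2e^{-1/2}$ if $\sigma_i=0$, and $-e^{-\sigma_it}$ otherwise. The posterior mean gain from naming $t$ is

$$\frac{2e^{-1/2}-2e^{-I_i/2}\cosh(T_i-t)}{1+2e^{-I_i/2}\cosh T_i}.\tag{18}$$

Let $S$ be the sum of the gains weighted by the $\eta_i$.

In the location problem (18) is never positive. Given the data and the actions, the gains are bounded and independent. By Chebyshev's inequality, $P(S\ge sv_n)\le C/(s^2v_n)\to0$ for each $s>0$, uniformly over rules.

In the regression problem, name $t=T_i$ when $|T_i|\le1$ and $1<I_i\le2$, and otherwise abstain. Given the design, $S$ has variance at most $Cv_n$. Its conditional mean is at least $cW$, where

$$W=\sum_i\eta_i(I_i-1)\,1\{1<I_i\le2\}.$$

The variable $(I_i-1)/\eta_i$ is centered, has variance bounded below, and has bounded fourth moment. Since $\max\eta_i\to0$, it follows that $EW\ge cv_n$ and $EW^2\le Cv_n^2$. The Paley–Zygmund inequality, followed by Chebyshev's inequality given the design, gives $\liminf P(S\ge sv_n)>0$ for some $s>0$.

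The indicator of $\{S\ge sv_n\}$ is a gain function with values in $[0,1]$. Hence $\liminf\delta(\mathcal G_n,\mathcal R_n)>0$. □
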